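# A SHORT CONVERGENCE PROOF FOR THE MAYNE–POLAK ALGORITHMS FOR PROBLEMS WITH EXCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mayne and Polak treat exclusion constraints by minimizing an exact penalty function, using a line search in which the direction changes with the trial step. Their main theorem states that, for problems defined by finitely many continuously differentiable functions, every accumulation point is stationary for the penalty function. This paper derives the theorem, with no added hypothesis, from one inequality which holds for every trial step, whether or not the search accepts it. No lower bound on the step length, continuity of the search directions or abstract convergence model is needed. Under their constraint qualification, a short proof of convergence with an adaptively increased penalty parameter also follows.

## 1. INTRODUCTION

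The problem of minimizing a cost while staying outside finitely many regions can be written as

$$P:\quad \min\{f(x)\mid \psi(x)\le 0\},\qquad \psi(x)\triangleq\max_{j\in I}\min_{l\in I_j}\phi^{j,l}(x). \tag{1}$$

Throughout, the index sets are finite and nonempty, and $f,\phi^{j,l}:\mathbb R^n\to\mathbb R$ are continuously differentiable.

Mayne and Polak [1], building on work of Tits [2], gave two algorithms for a penalized form of $P$ and a third which adjusts the penalty. Their main result, Theorem 2, is the convergence of the second algorithm. Its proof uses continuity of the search directions and a two-sided approximation of the penalty function. It then constructs three nested neighbourhoods of a non-stationary point, bounds the step length and the decrease from below on the smallest, and appeals to an algorithm model [3].

Later analyses concern related but different methods. Pang, Razaviyayn and Alvarado [4] also examine all nearly active branches, but they have convex majorants and need no line search. Pang and Peng [5, Theorem 19] include an Armijo search and distinguish cases according to whether the steps tend to zero. Ochs, Fadili and Brox [6, Proposition 20] use one convex model and the familiar argument by contradiction, in which the last failed test is divided by a vanishing step. That argument does not transfer directly to [1]. A branch active at the limit may lie above the objective at the iterates, and this gap need not be small relative to the step.

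We keep a trial step $\lambda$ fixed while the gap tends to zero. A step is fixed in [1] as well, and most of the work there goes into showing that it passes the test. Our observation is that this need not be shown. If the step taken is at least $\lambda$, the decrease obtained bounds the optimality function. If it is smaller, then $\lambda$ failed the test, and the linearization error bounds the optimality function. A single inequality, (14) below, covers both outcomes.

The other ingredients are standard. The modulus of continuity of the gradient is a classical tool in step length analysis [7, Section 14.2], [6, Lemma 4]. The final passage to the limit in the subproblem is of the kind used in [4]. The algorithms and the three theorems are due to Mayne and Polak and keep their numbers from [1]. No result of [1]–[7] is assumed.

## 2. PRELIMINARIES

Let $K\triangleq\prod_{j\in I}I_j$, $J_k\triangleq I$ and $\bar\eta^{k,j}\triangleq\phi^{j,k_j}$. The minimizing index in (1) can be chosen separately for each $j$, so

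$$\psi(x)=\min_{k\in K}\eta^k(x),\qquad \eta^k(x)\triangleq\max_{j\in J_k}\bar\eta^{k,j}(x). \tag{2}$$

Only the form (2) is used below. Write $a_+\triangleq\max\{0,a\}$. For $c>0$ let $G_c^k$ consist of the functions $f$ and $f+c\bar\eta^{k,j}$, $j\in J_k$, and put

$$\gamma_c^k\triangleq f+c\eta^k_+=\max_{g\in G_c^k}g,\qquad \gamma_c\triangleq f+c\psi_+=\min_{k\in K}\gamma_c^k. \tag{3}$$

Problem $P_c$ is the minimization of $\gamma_c$ over $\mathbb R^n$. Each branch $k$ has a convex model, a search direction and an optimality function:

$$\hat\gamma_c^k(x,h)\triangleq\max_{g\in G_c^k}\{g(x)+\langle\nabla g(x),h\rangle\}, \tag{4}$$

$$h_c^k(x)\triangleq\arg\min_h\{\tfrac12\|h\|^2+\hat\gamma_c^k(x,h)\},\qquad \theta_c^k(x)\triangleq\hat\gamma_c^k(x,h_c^k(x))-\gamma_c^k(x). \tag{5}$$

The minimizer exists and is unique by strong convexity. Finally, let

$$K_\varepsilon(x)\triangleq\{k\in K\mid\eta^k(x)\le\psi(x)+\varepsilon\},\qquad \theta_c(x)\triangleq\min_{k\in K_0(x)}\theta_c^k(x). \tag{6}$$

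A point $x$ is *stationary for $P_c$* if $\theta_c(x)=0$. Note that $\gamma_c^k(x)=\gamma_c(x)$ for $k$ in $K_0(x)$.

Definition (5) says that

$$\tfrac12\|h_c^k(x)\|^2+\theta_c^k(x)\le\tfrac12\|v\|^2+\hat\gamma_c^k(x,v)-\gamma_c^k(x)\quad\text{for all }v\in\mathbb R^n. \tag{7}$$

The right side vanishes at $v=0$. Hence $\theta_c^k(x)\le0$, with equality exactly when $h_c^k(x)=0$. Convexity of the model gives

$$\hat\gamma_c^k(x,\lambda h_c^k(x))\le\gamma_c^k(x)+\lambda\theta_c^k(x)\quad\text{for all }\lambda\in[0,1]. \tag{8}$$

**Proposition 1**

Let $c>0$ and let $B\subset\mathbb R^n$ be nonempty and bounded. There is a function $\omega\ge0$, with $\omega(\lambda)\to0$ as $\lambda\downarrow0$, such that

$$\gamma_c^k(x+\lambda h_c^l(x))\le\hat\gamma_c^k(x,\lambda h_c^l(x))+\lambda\omega(\lambda) \tag{9}$$

for all $x$ in $B$, all $k,l$ in $K$ and all $\lambda$ in $(0,1]$.

**Proof**

Let $M$ bound $\|\nabla g\|$ on $B$ for all $g$ in $G\triangleq\bigcup_kG_c^k$. By (7) with $v=0$, and by (4),
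$$\tfrac12\|h_c^l(x)\|^2\le-\theta_c^l(x)\le M\|h_c^l(x)\|,$$
so $\|h_c^l(x)\|\le2M$ on $B$. Put
$$\omega(\lambda)\triangleq2M\sup\{\|\nabla g(x+u)-\nabla g(x)\|\ \mid\ g\in G,\ x\in B,\ \|u\|\le2M\lambda\}.$$
This tends to zero because the gradients are uniformly continuous on bounded sets. Apply the mean value theorem to each $g$ in $G_c^k$ and take the maximum to obtain (9). □

## 3. ALGORITHMS FOR $P_c$

Let $S\triangleq\{1,\beta,\beta^2,\dots\}$. The first algorithm of [1] makes a separate search on each nearly active branch. (The term $\alpha\lambda\theta_c^k$ is printed there with a minus sign, a misprint since $\theta_c^k\le0$.)

**Algorithm 1**

*Data:* $c>0$; $\varepsilon_0>0$; $\alpha,\beta\in(0,1)$; $x_0\in\mathbb R^n$. Start with $i=0$.

*Step 1:* For each $k$ in $K_{\varepsilon_0}(x_i)$, let $\lambda_i^k$ be the largest $\lambda$ in $S$ with
$$\gamma_c^k(x_i+\lambda h_c^k(x_i))\le\gamma_c^k(x_i)+\alpha\lambda\theta_c^k(x_i).$$

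*Step 2:* Among the points $y^k\triangleq x_i+\lambda_i^kh_c^k(x_i)$, take as $x_{i+1}$ one for which $\gamma_c^k(y^k)$ is least. Increase $i$ by one and return to Step 1. □

**Theorem 1**

Let $\{x_i\}$ be an infinite sequence produced by Algorithm 1, and let $x_i\to x^*$ along an infinite index set $N$. Then $\theta_c(x^*)=0$. Moreover, $\theta_c^k(x_i)\to0$ along $N$ for each $k$ in $K_0(x^*)$.

**Proof:** See the Appendix. This result is not used for Theorem 2. □

The second algorithm makes only one search. Define

$$\hat\gamma_c(x,h)\triangleq\min_{k\in K_{\varepsilon_0}(x)}\hat\gamma_c^k(x,h),\qquad h_c(x,\lambda)\triangleq\lambda h_c^l(x), \tag{10}$$

where $l$ is any index minimizing $\hat\gamma_c^l(x,\lambda h_c^l(x))$ over $K_{\varepsilon_0}(x)$.

**Algorithm 2**

*Data:* $c>0$; $\varepsilon_0>0$; $\beta\in(0,1)$; $x_0\in\mathbb R^n$. Start with $i=0$.

*Step 1:* With $p_i(\lambda)\triangleq\hat\gamma_c(x_i,h_c(x_i,\lambda))$, let $\lambda_i$ be the largest $\lambda$ in $S$ for which

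$$\gamma_c(x_i+h_c(x_i,\lambda))\le\tfrac12[\gamma_c(x_i)+p_i(\lambda)]. \tag{11}$$

*Step 2:* Put $x_{i+1}=x_i+h_c(x_i,\lambda_i)$. Increase $i$ by one and return to Step 1. □

Inequality (11) is the test of [1] with $\gamma_c(x_i)$ added to both sides. The main theorem is the following.

**Theorem 2**

Let $\{x_i\}$ be an infinite sequence produced by Algorithm 2, and let $x_i\to x^*$ along an infinite index set $N$. Then $\theta_c(x^*)=0$. Moreover, $\theta_c^k(x_i)\to0$ along $N$ for each $k$ in $K_0(x^*)$.

**Proof**

We omit the subscript $c$. For every $k$ in $K_{\varepsilon_0}(x_i)$ and $\lambda$ in $S$, (10) and (8) give

$$p_i(\lambda)\le\min_{l\in K_{\varepsilon_0}(x_i)}\hat\gamma^l(x_i,\lambda h^l(x_i))\le\gamma^k(x_i)+\lambda\theta^k(x_i). \tag{12}$$

Since $\lambda_i$ satisfies (11) and $\gamma\le\gamma^k$, it follows that

$$\gamma(x_{i+1})\le\gamma^k(x_i)+\tfrac12\lambda_i\theta^k(x_i). \tag{13}$$

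Taking $k$ in $K_0(x_i)$ shows that $\gamma(x_i)$ is nonincreasing. By continuity, $\gamma(x^*)\le\gamma(x_i)$ for all $i$.

Now fix $k$ in $K_0(x^*)$ and any $\lambda$ in $S$, and take $\omega$ from Proposition 1 with $B=\{x_i\mid i\in N\}$. Since $\varepsilon_0>0$, we have $k\in K_{\varepsilon_0}(x_i)$ for all large $i$ in $N$. We claim that, for these $i$,

$$\gamma(x^*)\le\gamma^k(x_i)+\tfrac12\lambda\theta^k(x_i)+2\lambda\omega(\lambda). \tag{14}$$

If $\lambda\le\lambda_i$, this follows from (13), because $\theta^k\le0$. If $\lambda>\lambda_i$, then (11) fails, so
$$\tfrac12[\gamma(x_i)+p_i(\lambda)]<\gamma(x_i+h(x_i,\lambda))\le p_i(\lambda)+\lambda\omega(\lambda),$$
where the last inequality is (9) for the branch attaining $p_i(\lambda)$. Thus $\gamma(x_i)<p_i(\lambda)+2\lambda\omega(\lambda)$, and (12) again gives (14).

Along $N$ we have $\gamma^k(x_i)\to\gamma^k(x^*)=\gamma(x^*)$, so (14) yields $\liminf_{i\in N}\theta^k(x_i)\ge-4\omega(\lambda)$. Since $\lambda\in S$ is arbitrary, $\theta^k(x_i)\to0$ along $N$.

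Finally, put $x=x_i$ in (7), drop the first term and pass to the limit:
$$\gamma^k(x^*)\le\tfrac12\|v\|^2+\hat\gamma^k(x^*,v)\quad\text{for all }v.$$
Equality holds at $v=0$. Hence $h^k(x^*)=0$ and $\theta^k(x^*)=0$, for every $k$ in $K_0(x^*)$. □

**Comment 1:** The search is finite whenever $\theta_c(x_i)<0$. Indeed, take $B=\{x_i\}$ and a $k$ attaining $\theta_c(x_i)$. By the calculation above, a failed $\lambda$ satisfies $\theta_c(x_i)+2\omega(\lambda)>0$, which is impossible for small $\lambda$.

**Comment 2:** In [1] the first inequality of (12) is stated as an equality, but it can be strict. Take $n=c=\lambda=1$, $f=0$, $\eta^1(x)=17-3x$, $\eta^2(x)=10-x$, $\varepsilon_0=7$ and $x_i=0$. The two sides are then $7$ and $8$. Our proof uses only the inequality, and it holds unchanged if $p_i(\lambda)$ is instead defined as the middle term of (12).

## 4. CHOICE OF THE PENALTY PARAMETER

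Let $J_0^k(x)\triangleq\{j\in J_k\mid\bar\eta^{k,j}(x)=\eta^k(x)_+\}$. Call $x$ *stationary for $P$* if $\psi(x)\le0$ and, for each $k$ in $K_0(x)$, there are multipliers $\mu^j\ge0$ with

$$\nabla f(x)+\sum_{j\in J_0^k(x)}\mu^j\nabla\bar\eta^{k,j}(x)=0. \tag{15}$$

This implies condition (39) of [1]: the sum is empty if $\psi(x)<0$, and otherwise one divides by $1+\sum\mu^j$. The following hypothesis of [1] is assumed for the results of this section.

**Constraint Qualification**

If $\psi(x)\ge0$ and $k\in K_0(x)$, then $0\notin\operatorname{co}\{\nabla\bar\eta^{k,j}(x)\mid j\in J_0^k(x)\}$. □

The penalty is governed by the test function

$$t_c(x)\triangleq\theta_c(x)+\psi(x)_+/c. \tag{16}$$

**Proposition 2**

(i) If $\psi(x)\le0$ and $\theta_c(x)=0$ for some $c>0$, then $x$ is stationary for $P$.

(ii) Under the constraint qualification, each $\hat x$ has a neighbourhood $U$ and a $\hat c>0$ such that $t_c\le0$ on $U$ whenever $c\ge\hat c$.

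**Proof:** See the Appendix. □

**Algorithm 3**

*Data:* $\varepsilon_0>0$; $\alpha,\beta\in(0,1)$; positive numbers $c_j\nearrow\infty$; $x_0\in\mathbb R^n$. Start with $i=j=0$.

*Step 1:* If $t_{c_j}(x_i)>0$, record $z_j=x_i$ and replace $j$ by the least $j'>j$ with $t_{c_{j'}}(x_i)\le0$.

*Step 2:* Stop if $\theta_{c_j}(x_i)=0$. Otherwise obtain $x_{i+1}$ by one iteration of Algorithm 1 or 2 with $c=c_j$, increase $i$ by one and return to Step 1. □

The condition $j'>j$ makes explicit the rule, described in [1], that a failed test increases the penalty. Such a $j'$ exists by Proposition 2(ii).

**Theorem 3**

Assume the constraint qualification.

(i) If finitely many $z_j$ are recorded, then either the algorithm stops at a stationary point for $P$, or $\{x_i\}$ is infinite and all its accumulation points are stationary for $P$.

(ii) If infinitely many $z_j$ are recorded, they have no convergent subsequence.

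**Proof**

(i) Let $c$ be the final penalty. Once it is reached, Step 1 ensures that $\psi(x_i)_+\le-c\theta_c(x_i)$. A stopping point is therefore feasible, and Proposition 2(i) applies.

Otherwise let $x_i\to x^*$ along $N$. Theorems 1 and 2 give $\theta_c(x^*)=0$. They also give $\theta_c(x_i)\to0$ along $N$, because $K_0(x)\subset K_0(x^*)$ for $x$ near $x^*$. Hence $\psi(x^*)\le0$, and Proposition 2(i) applies again.

(ii) If a subsequence of $\{z_j\}$ converged, Proposition 2(ii) would give $t_{c_j}(z_j)\le0$ far along it. This contradicts Step 1. □

**Corollary**

Under the constraint qualification, if the iterates are bounded then the penalty changes only finitely often. □

**Comment 3:** Theorem 3 of [1] prints feasibility as an equality. It must be read as $\psi_+=0$, since the algorithm stops at once if started at a strictly feasible minimizer of $f$.

## 5. CONCLUSION

The main theorem of [1] follows from convexity of the models, the mean value theorem and inequality (14), on letting first $i\to\infty$ and then $\lambda\to0$. The same argument shows that the optimality function tends to zero along convergent subsequences. When the penalty is adjusted and eventually settles, this gives feasibility of the limit points without any continuity property of the test function.

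## 6. REFERENCES

[1] D Q Mayne and E Polak, "Algorithms for Optimization Problems with Exclusion Constraints", Memorandum UCB/ERL M85/33, University of California, Berkeley, 1985.

[2] A L Tits, "On the Optimal Design Centering, Tolerancing, and Tuning Problem", JOTA, Vol 45, 1985, doi:10.1007/BF00938449.

[3] E Polak, "On the Global Stabilization of Locally Convergent Algorithms", Automatica, Vol 12, pp 337-342, 1976.

[4] J-S Pang, M Razaviyayn and A Alvarado, "Computing B-Stationary Points of Nonsmooth DC Programs", arXiv:1511.01796, 2015.

[5] J-S Pang and Y Peng, "Quasi-difference-convexity: Modernization of Quasi-differentiable Optimization", arXiv:2507.12413, 2025.

[6] P Ochs, J Fadili and T Brox, "Non-smooth Non-convex Bregman Minimization: Unification and New Algorithms", arXiv:1707.02278, 2017.

[7] J M Ortega and W C Rheinboldt, "Iterative Solution of Nonlinear Equations in Several Variables", Academic Press, New York, 1970.

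## APPENDIX

**Proof of Theorem 1**

We omit the subscript $c$. For $k$ in $K_{\varepsilon_0}(x_i)$, Steps 1 and 2 give
$$\gamma(x_{i+1})\le\gamma^k(y^k)\le\gamma^k(x_i)+\alpha\lambda_i^k\theta^k(x_i). \tag{A1}$$
As in Theorem 2, $\gamma(x_i)$ is nonincreasing and bounded below by $\gamma(x^*)$. Fix $k$ in $K_0(x^*)$, $\lambda$ in $S$ and $\omega$ as in that proof, and let $i\in N$ be large.

If $\lambda\le\lambda_i^k$, then (A1) gives $\theta^k(x_i)\ge[\gamma(x^*)-\gamma^k(x_i)]/(\alpha\lambda)$, and the right side tends to zero along $N$. If $\lambda>\lambda_i^k$, the failed test, with (9) and (8), gives
$$\alpha\lambda\theta^k(x_i)<\lambda\theta^k(x_i)+\lambda\omega(\lambda). \tag{A2}$$
Hence $\liminf_{i\in N}\theta^k(x_i)\ge-\omega(\lambda)/(1-\alpha)$ for every $\lambda$ in $S$, and so $\theta^k(x_i)\to0$ along $N$. The last paragraph of the proof of Theorem 2 now gives $\theta(x^*)=0$. □

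**Comment 4:** Each search in Algorithm 1 is finite. If $\theta^k(x_i)<0$, then (A2) with $B=\{x_i\}$ is impossible for small $\lambda$. If $\theta^k(x_i)=0$, then $\lambda=1$ passes. Also, both algorithms are descent methods and our estimates each concern a single iteration. Theorems 1 and 2 therefore remain true if the two kinds of iteration are mixed.

**Proof of Proposition 2**

(i) Let $k\in K_0(x)$. Then $\theta_c^k(x)=0$, so $h=0$ is the minimizer in (5). At a minimizer of a finite maximum of continuously differentiable functions, zero is a convex combination of the active gradients. Here these are $\nabla f(x)$ and $\nabla f(x)+c\nabla\bar\eta^{k,j}(x)$, $j\in J_0^k(x)$. This gives (15).

(ii) Wherever $\psi\le0$ we have $t_c=\theta_c\le0$. We may therefore assume that $\psi(\hat x)\ge0$ and consider only points with $\psi(x)>0$. Near $\hat x$, $K_0(x)$ is a nonempty subset of the finite set $K_0(\hat x)$. So it suffices to fix $k$ in $K_0(\hat x)$ and treat those nearby $x$ for which $\eta^k(x)=\psi(x)>0$.

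By the constraint qualification and strict separation, there is a vector $d$ such that, at $x=\hat x$,
$$\langle\nabla\bar\eta^{k,j}(x),d\rangle<-1\quad\text{for all }j\in J_0^k(\hat x). \tag{A3}$$
The remaining $j$ in $J_k$ have $\bar\eta^{k,j}(\hat x)<\psi(\hat x)$. For a sufficiently small $\sigma\in(0,1)$ they therefore satisfy, at $x=\hat x$,
$$\bar\eta^{k,j}(x)+\sigma\psi(x)\langle\nabla\bar\eta^{k,j}(x),d\rangle<(1-\sigma)\psi(x). \tag{A4}$$
These strict inequalities persist on a bounded neighbourhood $U$ of $\hat x$, which does not depend on $c$.

Let $x\in U$ satisfy $\eta^k(x)=\psi(x)>0$. By (A3), inequality (A4) then holds for $j$ in $J_0^k(\hat x)$ as well. Taking $v=\sigma\psi(x)d$ in (7) gives
$$\theta_c(x)\le\theta_c^k(x)\le\tfrac12\|v\|^2+\langle\nabla f(x),v\rangle-c\sigma\psi(x)\le(b-c\sigma)\psi(x),$$
where $b$ is an upper bound for $\tfrac12\sigma^2\|d\|^2\psi+\sigma\langle\nabla f,d\rangle$ on $U$. Thus $t_c(x)\le(b-c\sigma+1/c)\psi(x)$. The factor in parentheses does not depend on $x$ and is negative for all large $c$. □
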